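# Consistent Decisions in Conflict Resolution

Claude

*Autonomous unpublished manuscript*

### A Tight Exponential Bound on the Cost of Simulating Resolution

**Abstract.** The conflict resolution calculus of Slaney and Woltzenlogel Paleo simulates first-order resolution linearly, but the simulation assumes decision literals that contradict each other. This paper shows that this is unavoidable. If the decisions on which each clause depends must be jointly satisfiable, the calculus remains refutationally complete, but the worst-case cost of simulating a resolution refutation with $N$ symbols becomes $2^{\Theta(N)}$. A lower bound of $2^{\Omega(N^{1/3})}$ holds already for function-free Horn clauses with at most two literals, under the weaker restriction that no learned clause resolves with a copy of itself. Both lower bounds count proof nodes and allow arbitrary non-ground decisions and nested learning. They assume that no definitions are added to the input.

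## 1. Introduction

A SAT-solver never makes a decision that contradicts another of its current decisions, because its decisions describe a partial model. Even so, with restarts and suitable decisions, it simulates propositional resolution polynomially (Pipatsrisawat and Darwiche 2011). It is natural to ask whether this remains true when decisions and clause learning are lifted to first-order logic by unification. This paper answers the question negatively for the *conflict resolution* calculus **CR** of Slaney and Woltzenlogel Paleo (2016).

We recall **CR** in Section 2. Its authors prove that it simulates resolution linearly, and they leave open the interpretation of its decision literals as a model. The most direct such interpretation reads each decision as a universally quantified unit clause, and it requires the decisions to be jointly satisfiable. We call such decisions *consistent* (in Section 3). With consistent decisions, **CR** is still refutationally complete, and a resolution refutation of size $N$ can be simulated in size $2^{O(N)}$ (as shown in Section 4).

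The main contributions are two lower bounds. The first (in Section 5) concerns function-free Horn clauses with at most two literals. We construct sets that have resolution refutations of size $O(n^3)$, but need $2^{n/2}/6$ nodes in **CR** unless some learned clause resolves with a copy of itself. Consistent decisions never produce such a clause. The second (in Section 6) uses non-Horn clauses and two unary function symbols. It separates resolution size $O(n)$ from $2^n/3$ nodes with consistent decisions, and so matches the upper bound up to the constant in the exponent.

Neither bound assumes ground decisions, exhaustive propagation or a particular search strategy. Both do depend on the input being left unchanged: two definitional clauses per predicate symbol restore a short simulation (cf. Section 7).

## 2. Recalling Resolution and Conflict Resolution

A *clause* is a finite set of literals, written as a disjunction. The empty clause is $\bot$, and the dual of a literal $\ell$ is $\overline{\ell}$. A *tautology* is a clause containing a literal and its dual. *Resolution* derives $C\sigma\vee D\sigma'$ from $C\vee\ell$ and $D\vee\overline{\ell'}$ when $\ell\sigma=\ell'\sigma'$. *Factoring* derives $C\sigma$ from $C$ when $\sigma$ unifies some literals of $C$. As in (Slaney and Woltzenlogel Paleo 2016), unifiers need not be most general.

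We use the sequent notation for **CR**. A *derivation* from a clause set $S$ is a finite directed acyclic graph in which each node $v$ has a clause $c_v$ and a *context* $\Delta_v$. The context records the instances of undischarged decisions on which $c_v$ depends. Each instance $\ell^d$ is tagged with the decision node $d$ from which it comes. There are four kinds of node.

- **Input:** $\vdash c$, where $c\in S$.
- **Decision:** $\ell^d\vdash\ell$, where $d$ is the node itself and $\ell$ is any literal, called its *decision literal*.
- **Propagation:** let $E$ have at most one literal, and let $\ell_i\sigma_i=\ell'_i\sigma_0$ for $1\le i\le k$. The inference is
$$\frac{\Delta_1\vdash\ell_1\quad\cdots\quad\Delta_k\vdash\ell_k\qquad\Delta_0\vdash\overline{\ell'_1}\vee\dots\vee\overline{\ell'_k}\vee E}{\Delta_0\sigma_0,\dots,\Delta_k\sigma_k\vdash E\sigma_0}.$$
The last premise is the *major* premise, and the others are *minor*.
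- **Learning:** the premise is $\Delta\vdash\bot$, and the inference *discharges* a set of decision nodes. All literals tagged with these nodes leave the context, and their duals form the *learned clause*.

As in the original calculus, each decision node is discharged by at most one learning inference. A *refutation* is a derivation whose sink is $\vdash\bot$.

Propagation combines two rules of the original presentation: unit-propagating resolution and, when $E$ is empty, conflict. Conversely, a propagation of $\bot$ amounts to at most one unit-propagating resolution followed by a conflict. Giving each premise its own substitution makes conventions about renaming variables unnecessary.

The *length* of a derivation in either calculus is its number of nodes. Its *size* is its number of edges plus the number of symbol occurrences in its clauses and substitutions. Contexts are implicit and are not counted.

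For a node $v$, let
$$K_v=c_v\cup\{\overline{\ell}:\ell^d\in\Delta_v\}.$$
If $v$ is a decision, $K_v$ is a tautology. A learning inference leaves $K_v$ unchanged. If $v$ is a propagation with premises $v_0,\dots,v_k$, then the clauses $K_{v_i}\sigma_i$ entail $K_v$ *propositionally*, that is, with distinct atoms treated as distinct propositional variables.

## 3. Consistent Decisions

Two literals *clash* if some instance of one is the dual of some instance of the other. A set of literals is *consistent* if no two of them clash. Equivalently, their universal closures are jointly satisfiable.

A derivation *has consistent decisions* if, for every node $v$, the decision literals of the nodes that occur as tags in $\Delta_v$ form a consistent set. A prover meets this condition if it keeps a stack of decisions and never pushes a literal that clashes with one already there. Decisions made at different times may still contradict each other.

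A clause is *self-resolving* if two of its literals clash (cf. Gottlob 1987). A learned clause consists of duals of instances of decision literals from one context. Hence, with consistent decisions, no learned clause is self-resolving.

**Example 1.** Two copies of $\neg P(x)\vee P(f(x))$ resolve to $\neg P(x)\vee P(f(f(x)))$. The simulation of Slaney and Woltzenlogel Paleo (2016, Theorem 1) derives this clause by deciding $P(x)$ and $\neg P(f(y))$, which clash. The resolvent is self-resolving, so no consistent choice of decisions can learn it.

When the conclusion is not self-resolving, their construction can be carried out with consistent decisions.

**Lemma 1.** *Let $C$ be an instance of a clause, or a resolvent of two clauses, already derived with empty contexts. Then $\vdash C$ can be derived with $O(|C|+1)$ further nodes, using the duals of the literals of $C$ as decisions. These decisions are consistent if $C$ is not self-resolving.*

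*Proof.* Decide the duals of the literals of $C$. If $C=D\sigma$, propagate $\bot$ with $D$ as major premise and $\sigma$ as its substitution. If $C$ is a resolvent, propagate the instantiated pivot from one premise and its dual from the other, and derive $\bot$ from these two literals. All minor premises receive the identity substitution. Discharging the decisions gives $C$. ∎

Without the consistency requirement, Lemma 1 turns a resolution refutation of size $N$ into a **CR** refutation of length $O(N)$.

## 4. Refutational Completeness

A ground clause is self-resolving only if it is a tautology. We can therefore obtain consistent decisions by grounding a resolution refutation and avoiding its tautologies.

**Theorem 1.** *If $S$ has a resolution refutation of size $N$, then it has a **CR** refutation with consistent decisions of size $2^{O(N)}$.*

*Proof.* Expand the refutation into a tree with at most $2^N$ vertices. To each clause apply the substitutions on its path to the root, and then replace all remaining variables by one constant. A substitution of size $m$ multiplies the size of a term by at most $2^m$, and a path meets each original inference at most once. So every resulting ground clause has size at most $N2^N$.

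By induction on the tree, we derive a subclause of each non-tautological ground clause $C$, with an empty context.

- *Leaf:* $C$ is an instance of an input clause, and Lemma 1 applies.
- *Factoring:* the ground premise is $C$ itself.
- *Resolution:* the ground premises satisfy $C_1\subseteq C\cup\{\ell\}$ and $C_2\subseteq C\cup\{\overline{\ell}\}$. If $C$ contains $\ell$ or $\overline{\ell}$, one premise is a subclause of $C$, and its induction hypothesis suffices. Otherwise neither premise is a tautology, and we have derived subclauses $C'_1$ and $C'_2$ of them. Either one of these is contained in $C$, or their resolvent on $\ell$ is. In the latter case Lemma 1 applies.

All decisions are consistent, and each vertex contributes size $2^{O(N)}$. At the root we obtain $\bot$. ∎

**Corollary 1.** ***CR** with consistent decisions is refutationally complete.*

*Proof.* Every unsatisfiable clause set has a resolution refutation (Robinson 1965). Apply Theorem 1. ∎

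For ground input the expansion into a tree is unnecessary, and the simulation is polynomial. The lower bounds below thus have no propositional counterpart.

## 5. A Lower Bound for Function-Free Horn Clauses

Resolution runs an $n$-bit counter quickly by deriving the clauses $P(\vec u,0^k)\to P(\vec u,1^k)$, where exponents denote repetition. These clauses are not self-resolving, so the ordinary counter is also easy with consistent decisions.

The key idea is to count with two *variables* as digits. A clause that skips part of such a count is self-resolving until both digits have been instantiated. We run $n$ such counters in succession, each with its own pair of digits, and repeat this for $2^n$ choices of the pairs.

Let $n\ge1$. Write $z_j$ for the pair of variables $(x_j,y_j)$ and $\vec z$ for $(z_1,\dots,z_n)$. We call these $2n$ arguments the *register*. The predicates $\mathit{In}$ and $\mathit{Out}$ take a register. The predicates $P_1,\dots,P_n$ take a register and $n$ further arguments, the *counter*. We write $A\to B$ for $\neg A\vee B$, and $\top\to B$ and $A\to\bot$ for unit clauses. The set $H_n$ consists of

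$$\begin{aligned}
\top&\to \mathit{In}((0,1)^n),\\
\mathit{In}(\vec z)&\to P_1(\vec z;x_1^n),\\
P_j(\vec z;\vec u,x_j,y_j^k)&\to P_j(\vec z;\vec u,y_j,x_j^k) &&(1\le j\le n,\ 0\le k<n),\\
P_j(\vec z;y_j^n)&\to P_{j+1}(\vec z;x_{j+1}^n) &&(1\le j<n),\\
P_n(\vec z;y_n^n)&\to \mathit{Out}(\vec z),\\
\mathit{Out}(\vec u,(0,1),(1,0)^k)&\to \mathit{In}(\vec u,(1,0),(0,1)^k) &&(0\le k<n),\\
\mathit{Out}((1,0)^n)&\to\bot.
\end{aligned}$$

Here $\vec u$ is always a tuple of distinct new variables filling the remaining positions.

**Theorem 2.** *The set $H_n$ has size $O(n^3)$ and a resolution refutation of size $O(n^3)$. Every **CR** refutation of $H_n$ in which no learned clause is self-resolving has length at least $2^{n/2}/6$. In particular, this bound holds for refutations with consistent decisions.*

The proof occupies the rest of this section.

### 5.1 Chains and Parse Trees

A *chain* is a sequence $(A_0,\dots,A_r)$, with $r\ge0$, in which every *step* $A_{i-1}\to A_i$ is an instance of a clause of $H_n$. Its members are atoms, not necessarily ground, except that $A_0$ may be $\top$ and $A_r$ may be $\bot$. Instances of chains are chains.

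Consider a ground atom over $\{0,1\}$ whose register consists of pairs $(0,1)$ and $(1,0)$. It matches the left side of exactly one clause of $H_n$. Every variable on the right side of that clause also occurs on the left. Hence there is exactly one chain from $\top$ to $\bot$, which we call the *run*.

The run contains $2^n$ *rounds*. Each goes from an $\mathit{In}$-atom to the next $\mathit{Out}$-atom, and different rounds have different registers. *Phase $j$* of a round is its segment of $P_j$-atoms, which has $2^n-1$ steps.

Fix a **CR** refutation of $H_n$ of length $L$ with no self-resolving learned clause. We assign to each node $v$ a chain $W_v=(A_0,\dots,A_r)$. Its left *end literal* is $\neg A_0$, and its right end literal is $A_r$. An end at $\top$ or $\bot$ is unmarked. Every other end receives one *mark*, which is either

- $*$, in which case the end literal belongs to $c_v$, or
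- a decision node $d$, in which case the dual of the end literal belongs to $\Delta_v$ with tag $d$.

The assignment is defined by induction.

- *Input $A\to B$:* take $(A,B)$, with mark $*$ on each end other than $\top$ or $\bot$.

- *Decision $d$ with atom $A$:* take the chain $(A)$. The end whose literal is the decision literal is marked $*$, and the other end is marked $d$.

- *Learning:* keep the chain of the premise, and change the marks of the discharged decisions to $*$.

- *Propagation:* let $W_0$ be the chain of the major premise and $W_i$ that of the $i$-th minor premise. If an end of $W_0$ is marked $*$ and its literal is not in $E$, that literal is $\overline{\ell'_i}$ for some $i$. Choose such an $i$ and call $W_i$ the *partner* of that end.

  If some partner $W_i$ has no end marked $*$, take $W_i\sigma_i$ with its marks.

  Otherwise each partner $W_i$ has exactly one end marked $*$, because its premise has the single literal $\ell_i$. For a partner of the left end of $W_0$, the literal $\ell_i$ is positive. So $W_i\sigma_i$ ends at the atom where $W_0\sigma_0$ begins, and we attach it there. A partner of the right end is attached symmetrically. The ends of the resulting chain keep their marks. The at most two positions of attachment are the *joints* of $W_v$.

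In each case the conditions on marks are preserved. The sink has an empty clause and an empty context, so its chain has no marks and is the run.

Unfolding this construction from the sink gives an ordered *parse tree*. Its vertices are labelled by nodes of the refutation, and its root is labelled by the sink. A vertex labelled $v$ has at most three children, one for each chain used in $W_v$, in left-to-right order. Each vertex *spans* a segment of the run, which is an instance of the chain of its label. The construction gives four properties.

1. The labels along a branch are distinct, so a branch has at most $L$ vertices.
2. The vertices spanning a given step form one branch, which ends in a leaf labelled by an input node.
3. If a vertex labelled $v$ has a descendant labelled $v'$, then the part of $W_v$ at the positions spanned by the descendant is an instance of $W_{v'}$.
4. If the left end at a vertex is marked with a decision $d$, that vertex is the first child of its parent. The parent's left end is also marked $d$, unless the parent is labelled by the inference discharging $d$. The symmetric statement holds for right ends and last children.

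Call a node *closed* if it is not an input node and neither end of its chain is marked with a decision. If a closed node $v$ has a chain containing neither $\top$ nor $\bot$, both end literals belong to $c_v$. Then $c_v$ has at least two literals, so it is a learned clause and is not self-resolving. This gives a fifth property.

5. The chain of a closed node contains $\top$ or $\bot$, or its first and last atoms have no common instance.

### 5.2 Counting the Rounds

We first show that a segment of the run cannot be compressed without closed nodes, even by nested learning.

**Lemma 2.** *If no vertex in the subtree rooted at $t$ is labelled by a closed node, then $t$ spans at most $3L$ steps.*

*Proof.* We claim that no non-input node labels two vertices of the subtree. Suppose otherwise. Order the nodes so that premises precede conclusions, and let $v$ be the last such node. Let it label $t_1$ and $t_2$, with $t_1$ to the left of $t_2$, and let $t_0$ be their lowest common ancestor.

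Since $v$ is not closed, an end of $W_v$ is marked with a decision $d$. By symmetry, assume it is the left end. The root has no marks. So, by property 4, both $t_1$ and $t_2$ have a proper ancestor labelled by the unique inference $e$ that discharges $d$.

The path from $t_2$ reaches $t_0$ through a child other than the first. By property 4, a vertex labelled $e$ therefore lies strictly between $t_2$ and $t_0$. By property 1, neither $t_0$ nor any of its ancestors is labelled $e$. Hence another vertex labelled $e$ lies strictly between $t_1$ and $t_0$. Thus $e$ labels two vertices of the subtree and comes after $v$, a contradiction.

So at most $L$ vertices of the subtree have non-input labels. Each has at most three children, and every step corresponds to a leaf with an input label. ∎

**Lemma 3.** *Suppose that $18L^2<2^n-1$. If a vertex $t$ labelled $v$ spans a whole round, then every atom in the corresponding part of $W_v$ has the ground register of that round.*

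*Proof.* Each step in this part of $W_v$ is an instance of the same clause as the corresponding step of the run, since only one clause matches there. So all its atoms have the same register $((s_1,s'_1),\dots,(s_n,s'_n))$, whose entries are variables or constants. By induction along phase $j$, every counter entry in that phase is $s_j$ or $s'_j$.

Suppose that $s_j$ or $s'_j$ is a variable. Unifying these two terms makes all atoms of phase $j$ in $W_v$ identical. By properties 3 and 5, no descendant of $t$ whose span lies inside this phase is labelled by a closed node.

Consider the maximal vertices whose spans lie inside the phase and contain at least one step. They are descendants of $t$, and together they span all steps of the phase. By Lemma 2, each spans at most $3L$ steps.

The parent of any such vertex spans the step just before the phase or the step just after it. By properties 1 and 2, there are at most $2L$ such parents, and so at most $6L$ maximal vertices. It follows that $2^n-1\le18L^2$, a contradiction. Hence the register is ground, and it equals its instance in the run. ∎

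*Proof of Theorem 2.* For the lower bound, suppose that $18L^2<2^n-1$. For each round, choose a vertex that spans the round while none of its children does, and let $v$ be its label. A joint of $W_v$ lies inside the round. By Lemma 3, the atom of $W_v$ at that joint has the ground register of the round. Different rounds therefore give different pairs of a node and a joint. So $2^n\le2L$, which contradicts the supposition. Hence $18L^2\ge2^n-1\ge2^{n-1}$, and $L\ge2^{n/2}/6$.

For the resolution refutation, derive the clauses
$$P_j(\vec z;\vec u,x_j^k)\to P_j(\vec z;\vec u,y_j^k)\qquad(1\le j,k\le n).$$
For $k=1$ this is an input clause. The clause for $k+1$ follows by two resolutions, which compose the clause for $k$, the input clause that increments the counter with parameter $k$, and the clause for $k$ again.

The clauses for $k=n$ and the clauses connecting the phases then give $\mathit{In}(\vec z)\to\mathit{Out}(\vec z)$. This is the case $k=0$ of
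$$\mathit{In}(\vec u,(0,1)^k)\to\mathit{Out}(\vec u,(1,0)^k),$$
and again two resolutions lead from $k$ to $k+1$. The case $k=n$ and the two unit clauses yield $\bot$. The refutation contains every clause of $H_n$ and has $O(n^2)$ nodes, each of size $O(n)$. ∎

## 6. A Tight Lower Bound

In terms of the resolution size $N$, Theorem 2 gives $2^{\Omega(N^{1/3})}$. To reach $2^{\Omega(N)}$ we describe an exponentially large binary tree with a constant number of symbols per level. Resolution derives one clause per level, and this clause is self-resolving. A refutation with consistent decisions must either name exponentially many subtrees explicitly, or treat some subtree by an exponential case analysis.

Let $n\ge1$. We use constants $a,b$, unary function symbols $f,g$ and ternary predicates $Q_{i,r,k}$, where $0\le i\le2n$, $1\le r\le8$ and $k\in\{1,2\}$. The index $r$ is the *colour* of a literal. Put
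$$\Gamma_i(x,y)=\bigvee_{r=1}^{8}\ \bigvee_{k=1}^{2}\bigl(Q_{i,r,k}(x,y,x)\vee\neg Q_{i,r,k}(x,y,y)\bigr).$$
For a literal $\lambda$ of $\Gamma_i(x,y)$, let $\lambda(s,t)$ be its instance with $s,t$ in place of $x,y$. The set $T_n$ consists of

- **(T1)** $\Gamma_{2n}(x,y)$;
- **(T2)** $\overline{\lambda}(f(x),f(y))\vee\overline{\mu}(g(x),g(y))\vee\Gamma_i(x,y)$, for $0\le i<2n$ and $\lambda,\mu\in\Gamma_{i+1}(x,y)$;
- **(T3)** $\overline{\lambda}(a,b)$, for $\lambda\in\Gamma_0(x,y)$.

Every clause has at most two variables and at most 34 literals.

**Theorem 3.** *The set $T_n$ has size $O(n)$ and a resolution refutation of size $O(n)$. Every **CR** refutation of $T_n$ with consistent decisions has length at least $2^n/3$.*

For a word $u$ over $\{f,g\}$, let $us$ be the term obtained by applying $u$ to the term $s$, with the first letter outermost. The words of length at most $2n$ form a binary tree in which $u$ has the children $fu$ and $gu$. A word is *below* $w$ if it is a proper descendant of $w$ in this tree. Each word $u$ of the tree has the ground clause
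$$G_u=\Gamma_{|u|}(ua,ub).$$
No atom occurs twice in these clauses, either within one clause or in two of them.

### 6.1 Uniform Subclauses

The clauses $K_v$ may be exponentially long and contain many unrelated variables. We first extract subclauses that have few relevant instances.

An atom is *regular* if it has the form $Q_{i,r,k}(s,t,s)$ or $Q_{i,r,k}(s,t,t)$. Its *base* is the pair $(s_0,t_0)$ such that $(s,t)=(ps_0,pt_0)$ with the word $p$ as long as possible. A clause is *uniform* if its atoms are all regular and have the same base. The clauses of $T_n$ are uniform, and so is every instance of a uniform clause.

**Lemma 4.** *In a **CR** derivation from $T_n$, every node $v$ for which $K_v$ is not a tautology can be given a uniform subclause $C_v\subseteq K_v$, its* core, *with the following properties. The core of an input node is its clause. The core of a learning node is that of its premise. The core of a propagation is propositionally entailed by the clauses $C_{v_i}\sigma_i$, taken over the premises $v_i$ that have cores.*

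*Proof.* We proceed by induction, and only propagation needs an argument. The uniform clauses $C_{v_i}\sigma_i$ propositionally entail $K_v$, because the omitted premises contribute only tautologies. If one of these clauses is empty, take $C_v=\bot$.

Otherwise group them by base. For each base $\beta$ that occurs, let $K^\beta$ consist of the literals of $K_v$ whose atoms are regular with base $\beta$. Suppose that no group entails its clause $K^\beta$. Then each group has an assignment to the atoms of base $\beta$ that satisfies the group and falsifies $K^\beta$. These assignments have disjoint domains. Since $K_v$ is not a tautology, their union extends to an assignment falsifying all of $K_v$, a contradiction. So some $K^\beta$ is entailed, and we take it as $C_v$. ∎

### 6.2 A Subtree That No Decision Names

Suppose that $T_n$ has a refutation with consistent decisions and length $L<2^n/3$. The decision literals with predicates $Q_{i,r,k}$ have at most $3L$ arguments altogether. We can therefore fix a word $w$ of length $n$ such that none of these arguments is a term $ub$ with $u$ below $w$.

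**Lemma 5.** *Let $v$ be a propagation or learning node, $\theta$ a substitution and $u$ a word below $w$. For every colour, $K_v\theta$ omits at least one of the four literals of that colour in $G_u$.*

*Proof.* All literals of $K_v$, with at most one exception, are duals of literals in a single context. This is the context of $v$ for a propagation, and that of its premise for a learning node.

Suppose that all four literals of some colour occur in $K_v\theta$. They form two pairs, and at least one pair does not involve the image of the exceptional literal. So one context has tags whose decision literals $\ell$ and $\ell'$ have instances
$$\ell\tau=\neg Q(ua,ub,ua),\qquad \ell'\tau'=Q(ua,ub,ub),$$
where $Q$ is the predicate of that pair.

An argument of $\ell$ or $\ell'$ containing $b$ would have to be $ub$ itself, which the choice of $w$ excludes. Replacing $b$ by $a$ in $\tau$ and $\tau'$ therefore gives the instances $\neg Q(ua,ua,ua)$ and $Q(ua,ua,ua)$. Thus $\ell$ and $\ell'$ clash, a contradiction. ∎

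A *colouring* $\rho$ assigns a colour to every word below $w$. A truth assignment to the ground atoms is *admissible* for $\rho$ if it meets three conditions.

- If $u$ is $w$ or an ancestor of $w$, all literals of $G_u$ are false.
- If $u$ is below $w$, all literals of $G_u$ with colour different from $\rho(u)$ are false.
- Every atom occurring in none of these clauses $G_u$ is true.

A ground instance of (T1) or (T2) is *at* $u$ if its $\Gamma$-part is $G_u$. An admissible assignment satisfies every ground instance of $T_n$, except possibly those at $w$ or at words below $w$. Indeed, the first condition satisfies (T3) and the instances of (T2) at proper ancestors of $w$. In all the remaining instances, the third condition satisfies the $\Gamma$-part.

For a ground clause $D$, let $X(D)$ be the set of words $u$ below $w$ such that $D$ contains the dual of a literal of $G_u$. The next proof shows that these sets behave like the configurations of a pebble game.

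**Lemma 6.** *For every colouring $\rho$, some core has a ground instance $D$ that is false under an admissible assignment and satisfies $|X(D)|\ge n+1$.*

*Proof.* We walk from the sink towards the premises. At stage $j$ we have a non-input node with a core, and a ground instance $D_j$ of this core that is false under some admissible assignment. The node is a propagation or a learning node, since decisions have no cores. Write $X_j=X(D_j)$. Initially $D_0=\bot$ and $X_0=\emptyset$. We stop when $X_j$ contains both children of $w$.

Suppose that we have not stopped. At a learning node, pass to the premise and keep the same ground clause.

At a propagation, take an admissible assignment falsifying $D_j$. For every $u$ below $w$, make false each literal of $G_u$ whose dual is not in $D_j$. The resulting assignment $\alpha$ is still admissible and still falsifies $D_j$. For $u$ below $w$, it satisfies $G_u$ exactly when $u\in X_j$.

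Extend the substitution that gives $D_j$ so that it grounds all the clauses $C_{v_i}\sigma_i$. By Lemma 4, the resulting ground clauses entail $D_j$. Minor premises are units, so only the major premise can be an input of the form (T1) or (T2). There are two cases.

- *Case 1: $\alpha$ satisfies the ground clauses of all input premises.* Then it falsifies the ground core of a non-input premise. Take this clause as $D_{j+1}$. We have $X_{j+1}\subseteq X_j$.

- *Case 2: $\alpha$ falsifies the ground clause of an input premise.* This is the major premise, and the instance is at a word $u$ equal to or below $w$. Since it is false, either $u$ is a leaf or both children of $u$ are in $X_j$. In particular $u\ne w$. By Lemma 5, some literal of $G_u$ of colour $\rho(u)$ is not in $D_j$. Make that literal true. The assignment remains admissible, still falsifies $D_j$, and now satisfies the ground clauses of all input premises. So it falsifies the ground core of a non-input premise, which we take as $D_{j+1}$. We have $X_{j+1}\subseteq X_j\cup\{u\}$.

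The refutation is finite and acyclic, so the walk stops. At that point the current set meets every path from $w$ down to a leaf.

Let $X_{j+1}$ be the first set that meets all these paths, and let $\pi$ be a path missed by $X_j$. The one newly added word $u$ lies on $\pi$. It must be the leaf of $\pi$, since otherwise its child on $\pi$ would be in $X_j$. So $X_{j+1}$ contains no other word of $\pi$. It must then contain a word from each of the $n$ disjoint subtrees branching off $\pi$. Hence $|X_{j+1}|\ge n+1$. ∎

*Proof of Theorem 3.* For the lower bound, keep the supposition $L<2^n/3$ and count the clauses $D=C_v\theta$ that Lemma 6 can supply. Let $(s,t)$ be the base of $C_v$. Every argument in $C_v$ is $ps$ or $pt$ for some word $p$, so $D$ is determined by $v$ and the pair $(s\theta,t\theta)$. Since $D$ contains an atom of some $G_u$, this pair is $(u_0a,u_0b)$ for a word $u_0$ of length at most $2n$. So there are at most $L\,2^{2n+1}$ such clauses.

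If $D$ is false under an assignment admissible for $\rho$, then $D$ determines $\rho(u)$ for every $u\in X(D)$. Each clause therefore serves at most a fraction $8^{-(n+1)}$ of the colourings. By Lemma 6 every colouring is served, so
$$L\,2^{2n+1}\ge8^{n+1}.$$
This gives $L\ge2^{n+2}$, a contradiction.

For the resolution refutation, we derive $\Gamma_i(x,y)$ from $\Gamma_{i+1}(x,y)$. Fix $\mu$. Resolve the literals $\lambda$ of $\Gamma_{i+1}$ one after another with the corresponding clauses (T2), merging duplicate literals. Every literal contains both variables, so the unifiers identify the copies of $x$ and the copies of $y$. The result is $\overline{\mu}(g(x),g(y))\vee\Gamma_i(x,y)$. Resolving $\Gamma_{i+1}$ with these 32 clauses in the same way gives $\Gamma_i(x,y)$.

Each level takes constant size. Starting from (T1) we reach $\Gamma_0(x,y)$, which the clauses (T3) refute. ∎

**Corollary 2.** *Among clause sets with a resolution refutation of size at most $N$, the worst-case size of a smallest **CR** refutation with consistent decisions is $2^{\Theta(N)}$. The same holds for the length of a shortest one.*

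*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 3 with $n$ a suitable constant fraction of $N$. ∎

## 7. Simulation with Additional Predicates

Consistency is a condition on the decision literals alone, so it can be met by giving new names to negative literals. This is the familiar dual-rail encoding. Let $S^+$ extend $S$ with the clauses $P(\vec x)\vee P'(\vec x)$ and $\neg P(\vec x)\vee\neg P'(\vec x)$ for every predicate $P$ of $S$, where $P'$ is new.

**Theorem 4.** *If $S$ has a resolution refutation of size $N$, then $S^+$ has a **CR** refutation with consistent decisions of length $O(N)$.*

*Proof.* For a clause $C$, let $C^+$ be obtained by replacing each literal $\neg P(\vec t\,)$ with $P'(\vec t\,)$. We derive $C^+$ for each clause $C$ of the resolution refutation in turn. Decide the duals of the literals of $C^+$. These decisions are all negative, and hence consistent. A conflict is reached as follows.

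- *Input:* from each decision $\neg P'(\vec t\,)$ propagate $P(\vec t\,)$. Then propagate $\bot$ from $C$.
- *Factoring:* $C^+$ is an instance of the translated premise, which propagates $\bot$.
- *Resolution on $P(\vec t\,)$:* the two translated premises propagate $P(\vec t\,)$ and $P'(\vec t\,)$. The clause $\neg P(\vec x)\vee\neg P'(\vec x)$ then propagates $\bot$.

Learning gives $C^+$, at a cost of $O(|C|+1)$ nodes. ∎

The decisions in this simulation may still be contradictory once the added clauses are taken into account. Theorem 4 restores short proofs, but it does not provide a partial model over the original signature.

## 8. Related Work

The closest work is that of Slaney and Woltzenlogel Paleo (2016). The calculus, its sequent notation and the construction in Lemma 1 are theirs. Itegulov, Slaney and Woltzenlogel Paleo (2017) later built the prover Scavenger on this calculus. We know of no earlier lower bound that rests only on the consistency of its decisions.

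In propositional logic, Pipatsrisawat and Darwiche (2011) proved that clause learning with restarts polynomially simulates resolution. Atserias, Fichte and Thurley (2011) obtained a closely related result for bounded width. Vinyals et al. (2023) showed that some polynomial overhead is necessary in proof systems modelling standard learning schemes. Corollary 2 shows that in **CR** the overhead is already exponential before any further feature of a solver is imposed.

Navarro Pérez and Voronkov (2008) separated first-order resolution exponentially from resolution on ground instances, for function-free clauses. The binary counter and its refutation by doubling are well known, and Weidenbach (2020) discusses the difficulty they cause for propagation on ground literals. That counter gives no lower bound in our setting, where decisions may be non-ground and propagation may be postponed. Section 5 adds the variable digits and the succession of phases that forces all of them to be instantiated.

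The clauses $T_n$ are a first-order form of the pebbling formulas studied by Ben-Sasson, Impagliazzo and Wigderson (2004). Buresh-Oppenheim and Pitassi (2007) used such formulas to separate refinements of resolution, including negative resolution. Combining pebbling with a random restriction is a standard technique from this line of work. The last paragraph of the proof of Lemma 6 is the classical argument for pebbling trees (Paterson and Hewitt 1970). What Section 6 adds is the pairs of literals that clash until a term is spelled out, and the uniform cores that allow non-ground nodes to be counted.

Other first-order calculi do keep consistent trails. Examples are NRCL (Alagi and Weidenbach 2015), SCL(FOL) (Bromberger, Schwarz and Weidenbach 2023) and ICLF, which Briefs and Weidenbach (2026) prove to simulate resolution. Our lower bounds do not apply to them. They learn by resolving the non-ground clauses behind a conflict, so a learned literal can be more general than the dual of any literal on the trail. In **CR** it is always an instance of the dual of a decision.

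## 9. Conclusion

The completeness theorem for **CR** survives the requirement that decisions be consistent, but its linear simulation of resolution does not. The worst-case cost becomes $2^{\Theta(N)}$, which is the cost of expanding the resolution refutation into a tree and grounding it. A prover that learns only by the rule of **CR** and aims to match resolution polynomially must therefore accept contradictory decisions or change its input.

For function-free clauses, the bounds proved here are $2^{\Omega(N^{1/3})}$ and $2^{O(N)}$, and the exact exponent remains open. The sets $H_n$ also use predicates of growing arity. We do not know whether a superpolynomial gap exists for function-free clauses of bounded arity.
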